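# $\mathcal L^\infty$ MULTIPLIERS IN DIFFUSION MARKETS: A GRADIENT CRITERION AND THE RATE OF GROWTH IN THE NUMBER OF STAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a one-stage market without free lunches, the dual of the claim writer's problem has a feasible point in $\mathcal L^\infty$. We determine what happens to the least norm of such a point as trading becomes continuous. The setting is a smooth diffusion factor model, possibly incomplete, in which the traded noises can steer the factor between any two states. In continuous time the least norm is finite exactly when the market price of risk is a gradient along the traded directions and two associated functions are bounded. It is then given by an explicit formula. On a compact state space, with $n$ equally spaced trading dates and horizon $T$, there is a dichotomy. Either the least norms converge to a finite limit, or their logarithms are asymptotic to $c\sqrt{nT/\log n}$, where $c>0$ is the uniform distance from the market price of risk to the gradients.

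**Keywords:** stochastic programming, Lagrange multipliers, calmness, gain-loss ratio, martingale measures, Mañé critical value

**AMS Classification:** 49N15, 60H30, 90C15, 90C46, 91G15

## 1. Introduction

The multipliers of a stochastic program measure what can be gained by violating its almost sure constraints slightly. Korf [8] showed that when violation is measured by its expectation, the appropriate multipliers lie in $\mathcal L^\infty$, and their existence is tied to calmness of a finite-dimensional value function. Her application is to the writer of a claim $H\in\mathcal L^1$ who has capital $x_0$. If $\mathcal G\subset\mathcal L^1$ is the linear space of trading gains, the writer's problem and its dual are

$$\text{minimize } -E\{x_0+G\}\ \text{ so that }\ G\in\mathcal G,\quad x_0+G\ge H\ \ P\text{-a.s.},\tag{$\mathcal P$}$$

$$\text{maximize } E\{zH\}-x_0E\{1+z\}\ \text{ so that }\ z\in\mathcal L^\infty_+,\quad E\{(1+z)G\}=0\ \text{ for all } G\in\mathcal G.\tag{$\mathcal D$}$$

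Let $\kappa(\mathcal G)$ be the least norm $\|z\|_\infty$ of a feasible point of $\mathcal D$, with $\kappa(\mathcal G)=\infty$ if there is none. For $x_0=H=0$, this is the calmness modulus of Korf's value function (see §2).

Korf treats a single stage and suggests that the theory may extend to many stages and to continuous time. This raises a quantitative question. *How large must the multipliers become as stages are added over a fixed horizon, and for which markets do they stay bounded?* We answer it for the following models.

Let $W$ be an $m$-dimensional Brownian motion in a filtration $(\mathcal F_t)_{t\le T}$ satisfying the usual conditions. Let $V_0,\dots,V_m$ be smooth vector fields on a connected manifold $M$ without boundary, which may be a single point. The *factor* $Y$ solves the Stratonovich equation

$$dY=V_0(Y)\,dt+\sum_{j=1}^mV_j(Y)\circ dW^j,\qquad Y_0=y_0,$$

and is assumed not to explode. Its generator is $L=V_0+\frac12\sum_{j=1}^m V_j^2$. Only the first $d\le m$ noises are traded. The discounted prices $S$ satisfy

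$$dS_t=\Sigma_t\,dX_t,\qquad dX^i_t=\lambda_i(Y_t)\,dt+dW^i_t,\quad i=1,\dots,d,$$

with $S_0\in(0,\infty)^d$. Here $\Sigma_t$ is either $\sigma(Y_t)$ or $\operatorname{diag}(S_t)\sigma(Y_t)$, for a smooth function $\sigma$ with values in the invertible matrices. The *market price of risk* $\lambda:M\to\mathbb R^d$ is smooth. A *martingale measure* is a probability $Q\ll P$ under which $S$ is a local martingale.

We write $\kappa$ for $\kappa(\mathcal G)$ when $\mathcal G$ consists of the terminal values of all stochastic integrals with respect to $S$ whose supremum in absolute value is integrable. For compact $M$, we write $\kappa_n$ when $\mathcal G$ consists of the gains from bounded holdings that change only at the dates $kT/n$.

A *control* of length $\ell$ is a piecewise constant function $a:[0,\ell]\to\mathbb R^d$ with $|a|\le1$. A *path* is a control together with a solution of

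$$\dot\gamma=\sum_{i=1}^da_iV_i(\gamma).$$

The model is *transitive* if any two points of $M$ are joined by a path. By the Chow–Rashevskii theorem, this holds whenever $V_1,\dots,V_d$ and their iterated brackets span every tangent space. With one traded asset, it covers nondegenerate one-factor models with nonzero correlation between asset and factor.

For a smooth function $f$ on $M$, put

$$Vf:=(V_1f,\dots,V_df),\qquad q_f:=e^{-f}Le^{f},\qquad \operatorname{osc}f:=\sup f-\inf f.$$

A *potential* is a smooth function $\psi$ with $V\psi=-\lambda$. In a transitive model it is unique up to a constant, if it exists.

**Theorem 1.1.** *Suppose the model is transitive.*

(a) *$\kappa<\infty$ if and only if there is a potential $\psi$ for which $\psi$ and $q_\psi$ are bounded. In that case*
$$\log(1+\kappa)=\operatorname{osc}\psi+T\operatorname{osc}q_\psi .$$

(b) *A martingale measure with bounded density exists if and only if there is a potential $\psi$ with $\sup\psi<\infty$ and $\inf q_\psi>-\infty$. The least value of $\|dQ/dP\|_\infty$ is then $\exp(\sup\psi-\psi(y_0)-T\inf q_\psi)$.*

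**Theorem 1.2.** *Suppose the model is transitive and $M$ is compact. Let*
$$c:=\inf_{f\in C^\infty(M)}\ \max_{M}|\lambda+Vf|.$$
*Then $\kappa_n<\infty$ for all large $n$, and*
$$\lim_{n\to\infty}\frac{\log(1+\kappa_n)}{\sqrt{nT/\log n}}=c.$$
*Moreover, $c=0$ if and only if a potential exists, and in that case $\kappa_n\to\kappa<\infty$.*

So in these models no intermediate rate of growth occurs. The constant $c$ does not depend on the drift $V_0$, the untraded fields or the volatility $\sigma$. For the Black–Scholes model, $c=|\lambda|$.

The two closest earlier results are the following.

**Theorem 1.3** (Korf [8, Theorem 7.2]). *In a one-stage market with integrable prices, suppose $\mathcal P$ is feasible. Then boundedness of $\mathcal P$, feasibility of $\mathcal D$, absence of free lunches and existence of an equivalent martingale measure are all equivalent.*

**Theorem 1.4** (Biagini and Pınar [3, Theorem 2.6, Example 2.9]). *Let $\mathcal G$ be the gains from bounded simple strategies in a semimartingale with integrable supremum. Then $1+\kappa(\mathcal G)$ is the best gain-loss ratio $\sup E\{G^+\}/E\{G^-\}$. It is infinite in the Black–Scholes model with nonzero risk premium.*

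The gain-loss ratio is due to Bernardo and Ledoit [2]. In discrete time, Dalang, Morton and Willinger [5] obtain martingale densities bounded above, and Rokhlin [10] gives criteria for densities bounded below. Rokhlin and Schachermayer [11] give an abstract criterion for lower bounds. These results do not identify the diffusion models with bounded densities, and they give no rate in $n$. To our knowledge, Theorem 1.2 is new even for the Black–Scholes model.

Several ideas come from elsewhere. Gradient conditions on the market price of risk occur in the study of path-independent pricing kernels [7], and kernels built from a function of the state are central to [6]. Steering a diffusion by a change of measure is the method of the support theorem [12]. That theorem applies directly when the market is complete, since there is then only one density to examine. Here all densities must be controlled, including those that assign path-dependent prices to untraded risks. The passage from closed paths to a potential is modeled on Livšic's theorem [9]. The constant $c$ is a form of Mañé's critical value; see [4], and [1] for control systems.

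Section 2 reviews the duality we need. Section 3 treats the deterministic control problem, and §4 realizes its paths by fast trading. Theorems 1.1 and 1.2 are proved in §5 and §6. Section 7 gives a continuous-time counterpart of Theorem 1.3 and some examples.

## 2. Multipliers and calmness

The following lemma is known, cf. [3, Theorem 2.6] and [10, Lemma 2.2]. We include its short proof.

**Lemma 2.1.** *Let $\mathcal G$ be a subspace of $\mathcal L^1$ and let $s\ge0$. Then $\mathcal D$ has a feasible point $z\le s$ if and only if*
$$E\{G^+\}\le(1+s)E\{G^-\}\quad\text{for all }G\in\mathcal G.\tag{1}$$

**Proof.** Condition (1) says that $E\{G\}\le sE\{G^-\}$. If $z\le s$ is feasible, then $E\{G\}=-E\{zG\}\le sE\{G^-\}$.

Conversely, applying (1) to $-G$ gives $-E\{G\}\le sE\{G^+\}$. By the Hahn–Banach theorem, $G\mapsto-E\{G\}$ extends to a linear functional on $\mathcal L^1$ dominated by $f\mapsto sE\{f^+\}$. The element $z$ representing it is feasible and lies in $[0,s]$. ◻

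For $x_0=H=0$, Korf's finite-dimensional value function is

$$\varphi(u)=\inf\{-E\{G\}\mid G\in\mathcal G,\ E\{G^-\}\le u\}.$$

By Lemma 2.1 and homogeneity, $\varphi(u)=-\kappa(\mathcal G)u$ for $u>0$. Hence $\varphi$ is calm from below at $0$ exactly when $\kappa(\mathcal G)<\infty$, and $\kappa(\mathcal G)$ is the least modulus.

A bounded probability density annihilates the continuous-time space $\mathcal G$ exactly when it defines a martingale measure. For necessity, use simple strategies in $S$ stopped on leaving a ball. For sufficiency, note that a continuous local martingale with integrable supremum is a martingale. Thus $1+\kappa$ is the least ratio $\operatorname{ess\,sup}Z/\operatorname{ess\,inf}Z$ over densities $Z$ of martingale measures. Similarly, $1+\kappa_n$ is the least such ratio over measures that make $(S_{kT/n})_{k\le n}$ a martingale.

## 3. The deterministic control problem

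The *action* of a path is

$$A:=\int_0^\ell a(r)\cdot\lambda(\gamma(r))\,dr.$$

A *loop* is a path with $\gamma(\ell)=\gamma(0)$. Actions add under concatenation. Reversing a path, by means of the control $-a(\ell-\cdot)$, changes the sign of its action. Appending the zero control lengthens a path without changing its action or endpoint.

**Lemma 3.1.** *Suppose the model is transitive. A potential exists if and only if every loop at $y_0$ has zero action, and then every loop has zero action. If $M$ is compact, then whether or not a potential exists, there is $\ell_0$ such that any two points are joined by a path of length $\ell_0$.*

**Proof.** We begin with a standard argument from the theory of orbits [13]. For $b=(b_1,\dots,b_N)\in(\mathbb R^d)^N$, start at $y_0$ and follow the fields $\sum_i b_{j,i}V_i$, $j=1,\dots,N$, each for unit time. After reparametrization this is a path. Its endpoint $\Phi_N(b)$ and action $A_N(b)$ are smooth on the open set where they are defined.

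The images of the maps $\Phi_N$ cover $M$. By Sard's theorem, some $\Phi_N$ is therefore a submersion at some point $b$. Given $y\in M$, append a path from $\Phi_N(b)$ to $y$. This composes $\Phi_N$ with a local diffeomorphism. Hence some $\Phi_{N'}$ has a smooth right inverse $\iota$ on a neighborhood of $y$.

On a smaller neighborhood $\iota$ is bounded, so the points of that neighborhood are reached from $y_0$ by paths of bounded length. Compactness and reversal give $\ell_0$.

If $\psi$ is a potential, a path from $y$ to $y'$ has action $\psi(y)-\psi(y')$. Thus all loops have zero action. Conversely, suppose the loops at $y_0$ have zero action. Define $-\psi(y)$ to be the action of any path from $y_0$ to $y$. Locally $\psi=-A_{N'}\circ\iota$, so $\psi$ is smooth. Differentiating along the flow of $V_i$ gives $V_i\psi=-\lambda_i$. ◻

The next lemma is the version of the critical value formula of [4] that we need.

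**Lemma 3.2.** *Suppose the model is transitive and $M$ is compact.*

(a) *$c$ is the supremum of $A/\ell$ over loops of positive length.*

(b) *$c=0$ if and only if a potential exists.*

(c) *For every $\varepsilon>0$ there are finitely many controls of a common length $\ell>0$ such that, from every starting point, one of them has action less than $-(c-\varepsilon)\ell$.*

**Proof.** Let $c^*\ge0$ be the supremum in (a). For any smooth $f$, the action of a loop equals $\int a\cdot(\lambda+Vf)(\gamma)\,dr$. Hence $c^*\le c$.

Closing an arbitrary path by one of length $\ell_0$ shows that $A\le c^*\ell+C$ for all paths, with $C$ fixed. Take $c'>c^*$ and put

$$g(y):=\sup\{A-c'\ell\mid\text{paths starting at }y\}\ge0.$$

Only lengths $\ell\le C/(c'-c^*)$ matter in this supremum. For such controls the action is uniformly Lipschitz in the starting point, so $g$ is Lipschitz. For a constant control $a$, concatenation gives

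$$g(y)\ge\int_0^r\big(a\cdot\lambda(\gamma(s))-c'\big)\,ds+g(\gamma(r)).$$

Letting $r\downarrow0$, we obtain $|\lambda+Vg|\le c'$ wherever $g$ is differentiable, hence almost everywhere.

Take a finite partition of unity $(\chi_j)$ subordinate to charts. Let $g_j$ be a mollification of $g$ in the $j$th chart, and put $f=\sum_j\chi_jg_j$. Then

$$\lambda+Vf=\sum_j\chi_j(\lambda+Vg_j)+\sum_j(g_j-g)V\chi_j .$$

As the mollification radius tends to zero, the second sum tends to zero uniformly. The derivative of $g$ is bounded and the coefficients are uniformly continuous. So on the support of $\chi_j$, the vector $\lambda+Vg_j$ is within $o(1)$ of an average of values of $\lambda+Vg$. Thus $c\le c'$, which proves (a).

By (a) and reversal, $c=0$ exactly when all loops have zero action. Lemma 3.1 now gives (b).

For (c), use (a) and reversal to choose a loop whose action per unit length is less than $-(c-\varepsilon/2)$. From any $y$, go to its base point by a path of length $\ell_0$ and traverse the loop $N$ times. For $N$ large, independently of $y$, the total action is less than $-(c-\varepsilon)\ell$. The same control works on a neighborhood of $y$, and finitely many such neighborhoods cover $M$. ◻

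## 4. Fast trading

Embed $M$ as a closed submanifold of a Euclidean space, and extend the vector fields smoothly. For $\theta\in\mathbb R^d$, the expression $\theta\cdot dW$ involves the first $d$ components of $W$. Stochastic exponentials are denoted by $\mathcal E$.

**Lemma 4.1.** *Let $a$ be a control of length $\ell$, let $\widetilde V_0$ be a smooth vector field, and let $R\geq1$ with $\ell/R\le T$. Let $K\subset M$ be a compact set whose interior contains the path $\gamma$ generated by $a$ from $Y_0$. Let $\tau$ be the exit time of $Y$ from $\operatorname{int}K$. Suppose that, until $\tau$,*
$$dY=\Big(\widetilde V_0(Y)+\sum_{i=1}^dh^i_tV_i(Y)\Big)dt+\sum_{j=1}^mV_j(Y)\circ d\widetilde W^j,$$
*where $\widetilde W$ is a Brownian motion under a probability $\widetilde P$. Then*
$$\widetilde E\Big\{\sup_{t\le\tau\wedge(\ell/R)}|Y_t-\gamma(Rt)|\Big\}\le C\Big(R^{-1/2}+\widetilde E\int_0^{\tau\wedge(\ell/R)}|h_t-Ra(Rt)|\,dt\Big).$$
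*The constant $C$ depends only on $K$, $\ell$ and the fields. The same estimate holds conditionally from any later starting time.*

**Proof.** Write the equation in Itô form. Its fields are bounded and Lipschitz on $K$. For $t\le\tau\wedge(\ell/R)$,

$$Y_t-\gamma(Rt)=\sum_{i=1}^d\int_0^tRa_i(Rs)\big(V_i(Y_s)-V_i(\gamma(Rs))\big)\,ds+e_t.$$

The error $e_t$ consists of a bounded drift, a stochastic integral with bounded integrand, and the integral of $\sum_i(h_s^i-Ra_i(Rs))V_i(Y_s)$. By Doob's inequality, $\widetilde E\{\sup|e_t|\}$ satisfies the stated bound. Since $\int_0^{\ell/R}R|a(Rs)|\,ds\le\ell$, Gronwall's inequality completes the proof. ◻

Let $\mathcal W$ be the set of terminal wealths

$$\Pi=\mathcal E\Big(\int\theta\cdot dX\Big)_T,$$

where $\theta$ is bounded, predictable, and zero after $Y$ leaves the interior of some compact set. The wealth process is positive and has integrable supremum. It is a stochastic integral with respect to $S$, because $\Sigma$ is invertible. Thus $\Pi-1\in\mathcal G$. If $Z$ is a bounded density of a martingale measure, then $E\{Z\Pi\}=1$, and so

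$$\operatorname{ess\,inf}Z\ \le\ \frac1{E\{\Pi\}}\ \le\ \operatorname{ess\,sup}Z.\tag{2}$$

Let $\mathcal I$ be the closure of the set $\{E\{\Pi\}\mid\Pi\in\mathcal W\}$.

**Lemma 4.2.** *If a path from $y_0$ has action $A$, then $e^A\in\mathcal I$. Transitivity is not required.*

**Proof.** Choose $K$ and $\tau$ as in Lemma 4.1. For large $R$, let $\theta_t=Ra(Rt)$ until $\tau\wedge(\ell/R)$, and let $\theta_t=0$ afterwards. With $d\widetilde P/dP=\mathcal E(\int\theta\cdot dW)_T$, we have

$$E\{\Pi\}=\widetilde E\Big\{\exp\int_0^T\theta_t\cdot\lambda(Y_t)\,dt\Big\}.$$

The exponent is bounded in absolute value by $\ell\max_K|\lambda|$. Girsanov's theorem allows us to apply Lemma 4.1 with $h=\theta$. As $R\to\infty$, it shows that $\widetilde P(\tau\le\ell/R)\to0$ and that the exponent tends to $A$ in probability. ◻

For smooth $f$, Itô's formula gives

$$Z^f_t:=\exp\Big(f(Y_t)-f(y_0)-\int_0^tq_f(Y_s)\,ds\Big)=\mathcal E\Big(\sum_{j=1}^m\int V_jf(Y)\,dW^j\Big)_t.\tag{3}$$

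The sum in (3) includes the untraded noises.

**Lemma 4.3.** *Suppose the model is transitive and $\psi$ is a potential. Then, for all $y_1,y_2\in M$,*
$$\exp\big(\psi(y_0)-\psi(y_2)+Tq_\psi(y_1)\big)\in\mathcal I.$$

**Proof.** The strategy will hold the factor near $y_1$ and move it to $y_2$ just before time $T$.

Fix $\varepsilon>0$. Choose a compact neighborhood $B$ of $y_1$ on which $|q_\psi-q_\psi(y_1)|<\varepsilon$. Choose an open set $U_1\ni y_1$ with closure in $\operatorname{int}B$, and an open set $U_2\ni y_2$ on which $|\psi-\psi(y_2)|<\varepsilon$.

By transitivity and continuous dependence on initial conditions, $B\cup\{y_0\}$ is covered by finitely many compact sets, each of which is carried into $U_1$ by a single control. The same is true for $U_2$. We may give all these controls the same length $\ell$. Let $K$ be a compact set whose interior contains $B$ and all the resulting paths. Let $\tau$ be the exit time from $\operatorname{int}K$, truncated at $T$.

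For large $R$, divide $[0,T-\ell/R]$ into $N=\lfloor R^{1/4}\rfloor$ equal periods, and define $\theta$ as follows.

- Each period begins with a steering phase of duration $\ell/R$. If the current state lies in $B\cup\{y_0\}$, take the first covering set containing it and the control $a$ that carries this set into $U_1$. Use $\theta=Ra(R\,\cdot)$, with time measured from the start of the phase. Otherwise use $\theta=0$.
- The rest of the period is a waiting phase, with $\theta=0$.
- The interval $[T-\ell/R,T]$ is a steering phase with target $U_2$.

In all cases set $\theta=0$ after $\tau$. Let $\Pi\in\mathcal W$ be the resulting wealth.

Since $\lambda+V\psi=0$, the product formula for stochastic exponentials gives

$$\Pi Z^\psi_\tau=\mathcal E\Big(\int\theta\cdot dW+\sum_{j=1}^m\int V_j\psi(Y)\,dW^j\Big)_\tau.$$

The integrands are bounded until $\tau$, so this is the density of a probability $\widetilde P$. Consequently

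$$E\{\Pi\}=\widetilde E\{1/Z_\tau^\psi\}.\tag{4}$$

Under $\widetilde P$, Lemma 4.1 applies with $h=\theta$ and $\widetilde V_0=V_0+\sum_{j=1}^m(V_j\psi)V_j$.

Say that a steering phase succeeds if it ends in its target without leaving $\operatorname{int}K$. Say that a waiting phase succeeds if $Y$ stays in $B$. Given success so far, a steering phase fails with conditional probability $O(R^{-1/2})$, by Lemma 4.1 and Markov's inequality. A waiting phase fails with conditional probability $O(N^{-2})$. Indeed, it starts in $U_1$ and lasts at most $T/N$, so the fourth moment of its maximal displacement before leaving $B$ is $O(N^{-2})$.

The probability of any failure is therefore $O(NR^{-1/2}+N^{-1})$, which tends to zero. The total steering time $(N+1)\ell/R$ also tends to zero. When all phases succeed, $\tau=T$ and

$$\big|-\log Z^\psi_T-\big(\psi(y_0)-\psi(y_2)+Tq_\psi(y_1)\big)\big|\le(1+T)\varepsilon+o(1).$$

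In every case, $|\log Z_\tau^\psi|$ is bounded by a constant independent of $R$. Let $R\to\infty$ in (4), and then let $\varepsilon\downarrow0$. ◻

## 5. Multipliers in continuous time

**Proof of Theorem 1.1.** Let $Z$ be a bounded density of a martingale measure. Suppose a loop at $y_0$ had nonzero action. Reversal and repetition would then give loops with arbitrarily negative action, contradicting Lemma 4.2 and (2). So Lemma 3.1 provides a potential $\psi$.

By Lemma 4.3 and (2), for all $y_1,y_2\in M$,

$$\operatorname{ess\,inf}Z\le\exp\big(\psi(y_2)-\psi(y_0)-Tq_\psi(y_1)\big)\le\operatorname{ess\,sup}Z.$$

Optimizing over the two points gives

$$\begin{aligned}\operatorname{ess\,sup}Z&\ge\overline z:=\exp\big(\sup\psi-\psi(y_0)-T\inf q_\psi\big),\\ \operatorname{ess\,inf}Z&\le\underline z:=\exp\big(\inf\psi-\psi(y_0)-T\sup q_\psi\big).\end{aligned}\tag{5}$$

This proves necessity in (a) and (b), together with the lower bounds in both formulas.

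Conversely, suppose $\psi$ is a potential with $\overline z<\infty$. By (3), $Z^\psi$ is a bounded local martingale, hence a martingale, and $\underline z\le Z_T^\psi\le\overline z$. Under $Z_T^\psi\,dP$, the drift of $X$ is $\lambda+V\psi=0$. Thus $Z_T^\psi$ is the density of a martingale measure, which proves (b).

If also $\underline z>0$, then $z=Z^\psi_T/\underline z-1$ is feasible for $\mathcal D$ and satisfies $1+z\le\overline z/\underline z$. This proves (a). ◻

## 6. Multipliers in multistage problems

Throughout this section $M$ is compact. Put

$$\Delta=T/n,\qquad t_k=k\Delta,\qquad\Lambda=\log(1/\Delta),$$

and take $n$ large. Then $T/\sqrt{\Delta\Lambda}\sim\sqrt{nT/\log n}$. Write $E_k$ for conditional expectation given $\mathcal F_{t_k}$. Constants do not depend on $n$, $k$ or the history, and matrices carry the operator norm.

For $s\in[t_k,t_{k+1}]$, let $\Gamma_s=\Sigma_{t_k}^{-1}\Sigma_s$. The normalized price increment is

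$$D_k:=\Sigma_{t_k}^{-1}(S_{t_{k+1}}-S_{t_k})=\int_{t_k}^{t_{k+1}}\Gamma_s\,dX_s.$$

According to the form of $\Sigma$, the matrix $\Gamma_s$ is either

$$\sigma(Y_{t_k})^{-1}\sigma(Y_s)\quad\text{or}\quad\sigma(Y_{t_k})^{-1}\operatorname{diag}(S^i_s/S^i_{t_k})\,\sigma(Y_s).$$

The functions $\lambda$, $\sigma$, $\sigma^{-1}$ and the fields are bounded, as are their derivatives. The Burkholder–Davis–Gundy inequality therefore gives

$$E_k\Big\{\sup_{t_k\le s\le t_{k+1}}|\Gamma_s-I|^p\Big\}\le C_p\Delta^{p/2},\qquad p\ge1.\tag{6}$$

The same estimate holds after a change of measure that gives $W$ a fixed bounded drift.

The scale in Theorem 1.2 has a simple origin. A position $\theta$ per unit of wealth earns a drift of order $|\theta|\Delta$ in one step. It changes the sign of wealth with probability roughly $\exp(-1/(2|\theta|^2\Delta))$. The two effects balance when $|\theta|$ is about $(\Delta\Lambda)^{-1/2}$. The next two theorems make this precise.

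**Theorem 6.1.** *For compact $M$, with or without transitivity,*
$$\limsup_{n\to\infty}\frac{\log(1+\kappa_n)}{\sqrt{nT/\log n}}\le c.$$

**Proof.** Fix $\varepsilon>0$ and $\delta\in(0,1)$. Choose a smooth $f$ with $|\lambda+Vf|\le c+\varepsilon$, and put $dP'=Z^f_T\,dP$. This density is bounded above and away from zero. Under $P'$,

$$dX=(\lambda+Vf)(Y)\,dt+dW'$$

for a $d$-dimensional Brownian motion $W'$.

Let $\zeta_k=D_k/\sqrt\Delta$ and $\xi_k=(W'_{t_{k+1}}-W'_{t_k})/\sqrt\Delta$. By (6), for large $n$,

$$|E'_k\{\zeta_k\}|\le\mu:=(c+2\varepsilon)\sqrt\Delta,\qquad E'_k\{|\zeta_k-\xi_k|^p\}\le C_p\Delta^{p/2}.$$

The vector $\xi_k$ is standard normal and independent of $\mathcal F_{t_k}$. Given $\beta>0$, choose $p>\max(1,\beta^2)$. Every $\mathcal F_{t_k}$-measurable unit vector $v$ satisfies

$$E'_k\{(v\cdot\zeta_k-\beta\sqrt\Lambda)^+\}\ge P'(\xi_k^1>\beta\sqrt\Lambda+2)-C_p\Delta^{p/2}=\Delta^{\beta^2/2+o(1)}.\tag{7}$$

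We use (7) at the two thresholds

$$x=(1-\delta)\sqrt\Lambda,\qquad x'=\sqrt\Lambda/\delta,$$

and denote the corresponding deterministic lower bounds by $\pi$ and $\pi'$. For large $n$ we have $\pi\ge2\mu$ and $\pi'>0$. Define

$$l_k=(1+\mu/x')^{-k},\qquad u_k=(2+\mu/\pi')(1-\mu/x)^{-k},\qquad w_k=u_k-l_k.$$

Since $l_k\le1$ and $u_k\ge2+\mu/\pi'$,

$$w_k\pi\ge u_k\mu,\qquad w_k\pi'\ge l_k\mu.\tag{8}$$

As in [3], we use piecewise linear utilities, here with slopes that vary in time: $U_k(g)=l_kg^+-u_kg^-$. We claim that, for all $\mathcal F_{t_k}$-measurable $g$ and $\theta$,

$$E_k'\{U_{k+1}(g+\theta\cdot\zeta_k)\}\le U_k(g).\tag{9}$$

Suppose $g\ge0$. The left side of (9) is at most

$$l_{k+1}(g+|\theta|\mu)-w_{k+1}E'_k\{(g+\theta\cdot\zeta_k)^-\}.$$

If $|\theta|\le g/x'$, this is at most $l_{k+1}(1+\mu/x')g=l_kg$. If $|\theta|>g/x'$, the last expectation is at least $|\theta|\pi'$ by (7). Then (8) bounds the expression by $l_{k+1}g\le l_kg$.

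Suppose $g<0$. The left side of (9) is at most

$$u_{k+1}(g+|\theta|\mu)-w_{k+1}E'_k\{(g+\theta\cdot\zeta_k)^+\}.$$

If $|\theta|\le|g|/x$, this is at most $u_{k+1}(1-\mu/x)g=u_kg$. Otherwise (7) and (8) bound it by $u_{k+1}g\le u_kg$. This proves (9).

Iterating (9) from zero initial wealth gives $l_nE'\{G^+\}\le u_nE'\{G^-\}$ for every $n$-stage gain $G$. Returning to $P$ costs only a constant factor. By Lemma 2.1,

$$\log(1+\kappa_n)\le C+\log(u_n/l_n)=O(\log n)+(c+2\varepsilon)\Big(\frac1{1-\delta}+\delta+o(1)\Big)\frac T{\sqrt{\Delta\Lambda}}.$$

Let $n\to\infty$, and then let $\varepsilon,\delta\downarrow0$. ◻

**Theorem 6.2.** *Suppose the model is transitive and $M$ is compact. Let $Q_n\ll P$ be probabilities under which $(S_{t_k})_{k\le n}$ is a martingale. Then*
$$\liminf_{n\to\infty}\frac{\log\|dQ_n/dP\|_\infty}{\sqrt{nT/\log n}}\ge c.$$

**Proof.** We may assume that $c>0$ and that the densities are bounded. For bounded $\mathcal F_{t_k}$-measurable $\theta_k$, the conditional $Q_n$-expectation of $(1+\theta_k\cdot D_k)^+$ is at least $1$. Hence

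$$1\le\|dQ_n/dP\|_\infty\;E\Big\{\prod_{k<n}(1+\theta_k\cdot D_k)^+\Big\}.\tag{10}$$

We will choose positions that make the expectation small.

*Step 1: the strategy.* Fix $\varepsilon\in(0,c/2)$ and $\delta\in(0,1/4)$. Take $\ell$ and the finitely many controls from Lemma 3.2(c). Put

$$\eta=\frac{1-3\delta}{\sqrt\Lambda},\qquad J=\Big\lceil\frac{\ell}{\eta\sqrt\Delta}\Big\rceil,\qquad R=\frac\ell{J\Delta}.$$

Then $R\sqrt\Delta\le\eta$, $R\sim\eta/\sqrt\Delta\to\infty$, and $J=O(\sqrt{\Lambda/\Delta})$.

Group the steps into blocks of $J$, each of duration $\ell/R$. We describe one block, number its steps from zero, and condition on the history at its start. Choose the first of the controls whose action $A$ from the current state is less than $-(c-\varepsilon)\ell$. Call this control $a$ and its trajectory $\gamma$. Set $\theta_k=Ra(Rt_k)$.

*Step 2: removing the positive parts.* During step $k$, let

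$$N_s=\int_{t_k}^s(\Gamma_r^\top\theta_k)\cdot dW_r.$$

By (6), $\sup_s|N_s|$ is $O(\eta)$ in every conditional $\mathcal L^p$ norm with $p<\infty$.

Let $\tau_k$ be the first time in the step at which $|N_s|=1-\delta$ or $|\Gamma_s-I|=\delta$. Put $\tau_k=t_{k+1}$ if there is no such time. Until $\tau_k$, the quadratic variation of $N$ is at most $(1+\delta)^2\eta^2$. The exponential martingale inequality and (6) give

$$P(\tau_k<t_{k+1}\mid\mathcal F_{t_k})\le2\exp\Big(-\frac{(1-\delta)^2\Lambda}{2(1+\delta)^2(1-3\delta)^2}\Big)+C\Delta\le C\Delta^{1/2+2\alpha}\tag{11}$$

for some $\alpha\in(0,1/4)$, because $(1+\delta)(1-3\delta)<1-\delta$.

Write $1+\theta_k\cdot D_k=\nu_k+e_k+r_k$, where

$$\nu_k=1+N_{\tau_k},\qquad e_k=\int_{t_k}^{t_{k+1}}\theta_k\cdot\lambda(Y_s)\,ds,$$

$$r_k=N_{t_{k+1}}-N_{\tau_k}+\int_{t_k}^{t_{k+1}}\theta_k\cdot(\Gamma_s-I)\lambda(Y_s)\,ds.$$

We have $\delta\le\nu_k\le2$, $E_k\{\nu_k\}=1$ and $|e_k|\le C/J$. The difference $N_{t_{k+1}}-N_{\tau_k}$ vanishes outside the event in (11). Hölder's inequality and (6) therefore give

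$$E_k\{|r_k|\}\le C\Delta^{1/2+\alpha}+CR\Delta^{3/2}\le C\Delta^{1/2+\alpha}.$$

Moreover,

$$(1+\theta_k\cdot D_k)^+\le\nu_k\exp(e_k/\nu_k)+|r_k|,\qquad E_k\{\nu_k\exp(e_k/\nu_k)\}\le e^{C/J}.$$

Multiply the first inequality over the block, expand, and condition successively. The terms containing at least one factor $|r_k|$ have total expectation at most

$$e^C\big((1+C\Delta^{1/2+\alpha})^J-1\big)=o(1).$$

Consequently, with $d\widetilde P/dP=\prod_{k<J}\nu_k$,

$$E_0\Big\{\prod_{k<J}(1+\theta_k\cdot D_k)^+\Big\}\le\widetilde E_0\Big\{\exp\sum_{k<J}e_k/\nu_k\Big\}+o(1).\tag{12}$$

*Step 3: following the control.* Under $\widetilde P$, the untraded noises acquire no drift. The traded noises acquire the drift

$$h_s=\frac{\Gamma_s^\top\theta_k}{1+N_s}\,1_{\{s<\tau_k\}},\qquad t_k\le s<t_{k+1}.$$

It satisfies

$$|h_s-\theta_k|\le CR\big(|\Gamma_s-I|+|N_s|+1_{\{\tau_k<t_{k+1}\}}\big).$$

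On nonnegative $\mathcal F_{t_{k+1}}$-measurable variables we have $\widetilde E_k\le2E_k$. Hence $\widetilde E_k\{|h_s-\theta_k|\}\le CR\eta$. Also, $\theta_k=Ra(Rs)$ throughout the step, except in the boundedly many steps in which $a$ changes value. It follows that

$$\widetilde E_0\int_0^{\ell/R}|h_s-Ra(Rs)|\,ds\le C(\eta+R\Delta)\to0.$$

Lemma 4.1, with $K=M$, gives $\widetilde E_0\{\sup_s|Y_s-\gamma(Rs)|\}\to0$. Therefore $\widetilde E_0\{|\sum_ke_k-A|\}\to0$.

Since $\widetilde E_k\{|1/\nu_k-1|\}\le C\eta$ and $|e_k|\le C/J$, the same convergence holds for $\sum_ke_k/\nu_k$. This last sum is uniformly bounded. The right side of (12) is thus $e^A+o(1)$, uniformly in the history. For large $n$ it is at most $e^{-(c-2\varepsilon)\ell}$.

*Step 4: conclusion.* Use this strategy on each complete block, and use $\theta_k=0$ on the remaining steps. Successive conditioning in (10) gives

$$\log\|dQ_n/dP\|_\infty\ge(c-2\varepsilon)\ell\lfloor n/J\rfloor\sim(c-2\varepsilon)TR\sim(c-2\varepsilon)(1-3\delta)\sqrt{nT/\log n}.$$

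Let $\varepsilon,\delta\downarrow0$. ◻

**Proof of Theorem 1.2.** A feasible $z$ for the $n$-stage dual gives the martingale density $(1+z)/E\{1+z\}$, which is at most $1+\|z\|_\infty$. The limit therefore follows from Theorems 6.1 and 6.2. Lemma 3.2(b) characterizes the case $c=0$.

In that case, compactness and Theorem 1.1 give $\kappa<\infty$. Since $\sup_t|S_t|$ is integrable, the $n$-stage gains belong to the continuous-time space of gains. Thus $\kappa_n\le\kappa$.

Choose feasible points $z_n$ of norm $\kappa_n$. Along a subsequence realizing $\liminf\kappa_n$, take a weak* cluster point $z$. Fix $s<t$ and a bounded $\mathcal F_s$-measurable vector $\theta$. Let $s^{(n)}$ and $t^{(n)}$ be the first grid points at or after $s$ and $t$. Then

$$E\{(1+z_n)\,\theta\cdot(S_{t^{(n)}}-S_{s^{(n)}})\}=0.$$

The increments converge in $\mathcal L^1$, so $E\{(1+z)\,\theta\cdot(S_t-S_s)\}=0$. Thus $z$ is feasible in continuous time, and $\kappa\le\|z\|_\infty\le\liminf\kappa_n$. ◻

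## 7. The fundamental theorem of asset pricing

When $M$ is compact, $\lambda$ is bounded, so Girsanov's theorem always supplies an equivalent martingale measure. This no longer makes $\mathcal P$ bounded or $\mathcal D$ feasible. In a transitive model those two properties remain equivalent, and a condition on loops takes the place of the absence of free lunches.

**Theorem 7.1.** *Suppose the model is transitive and $M$ is compact. For continuous-time trading, the following are equivalent.*

(a) *$\mathcal P$ is bounded below for every $x_0\in\mathbb R$ and $H\in\mathcal L^1$.*

(b) *$\mathcal P$ is bounded below for $x_0=1$, $H=0$.*

(c) *$\mathcal D$ is feasible.*

(d) *Every loop has zero action.*

(e) *There is a martingale measure with bounded density.*

(f) *$\liminf_n\kappa_n<\infty$.*

*When these hold, the problem in (b) satisfies*
$$\inf\mathcal P=\max\mathcal D=-\exp\big(\psi(y_0)-\min\psi+T\max q_\psi\big),$$
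*where $\psi$ is a potential.*

**Proof.** By Lemma 3.1 and Theorems 1.1 and 1.2, each of (c)–(f) is equivalent to the existence of a potential. Weak duality gives (c) ⇒ (a), and (a) ⇒ (b) is immediate.

Suppose (d) fails. By Lemma 3.1, reversal and repetition, there are loops at $y_0$ with arbitrarily large action. Lemma 4.2 shows that $\mathcal I$ is unbounded. Every $\Pi\in\mathcal W$ is a feasible terminal wealth for the problem in (b), so (b) fails.

Finally, Lemma 4.3 gives $\inf\mathcal P\le-1/\underline z$, with $\underline z$ as in (5). The feasible point $z=Z_T^\psi/\underline z-1$ has dual value $-1/\underline z$. Weak duality gives equality. ◻

The criteria are explicit for one asset and one factor. Let $M$ be an open interval or a circle, and suppose that

$$dY=\mu(Y)\,dt+s(Y)\big(\rho\,dW^1+\sqrt{1-\rho^2}\,dW^2\big)$$

with $s>0$ and $0<|\rho|\le1$. The model is transitive, with $V_1=\rho s\,\partial_y$. A potential must satisfy

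$$\psi'=-\frac{\lambda}{\rho s},\qquad q_\psi=\mu\psi'+\tfrac12s^2\big(\psi''+(\psi')^2\big).$$

**Example 7.2 (an incomplete market with a multiplier).** Let $dS/S=b\,dt+(1+Y^2)\,dW^1$ with $b\ne0$. Let $Y$ be an Ornstein–Uhlenbeck process, with $\mu(y)=-ky$ and constant $s$. Put $\beta=b/(\rho s)$. Then

$$\psi(y)=-\beta\arctan y,\qquad q_\psi(y)=\frac{k\beta y}{1+y^2}+\frac{s^2(2\beta y+\beta^2)}{2(1+y^2)^2}.$$

Both are bounded, so $\kappa<\infty$ for every horizon and every $\rho\ne0$. For $\rho=0$, the field $V_1$ vanishes and constant trajectories have arbitrarily negative action. By Lemma 4.2 and (2), there is then no bounded martingale density.

**Example 7.3 (the Heston model).** On $M=(0,\infty)$, take

$$\sigma(y)=\sqrt y,\qquad\lambda(y)=b\sqrt y,\qquad\mu(y)=k(\bar y-y),\qquad s(y)=v\sqrt y,$$

with $b\neq0$, $k,v>0$ and $2k\bar y\ge v^2$. Put $\beta=b/(\rho v)$. Then

$$\psi(y)=-\beta y,\qquad q_\psi(y)=-\beta k\bar y+\big(\beta k+\tfrac12v^2\beta^2\big)y.$$

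Thus $\kappa=\infty$. For $\rho\neq0$, a martingale measure with bounded density exists exactly when $\rho b>0$. The least bound on its density is then $\exp(\beta(y_0+k\bar yT))$.

**Example 7.4 (periodic coefficients).** On a circle,

$$c=\Big|\oint\frac{\lambda}{s}\,dy\Big|\Big/\oint\frac{dy}{s}.$$

Indeed, the mean of $\lambda+\rho sf'$ with respect to the weight $dy/s$ does not depend on $f$, and $f$ can be chosen to make this function constant. The multistage multipliers stay bounded if this mean is zero. Otherwise they grow at the rate in Theorem 1.2, with a constant that is the same for all $\rho\ne0$.

Transitivity cannot be omitted from Theorem 7.1. Take the two-dimensional torus, one traded field of constant irrational slope, and $\lambda=1$. Every loop has zero action, because it must have $\int a\,dr=0$. Open paths nevertheless have arbitrarily negative action, so Lemma 4.2 and (2) exclude a bounded martingale density. We do not obtain a criterion for all nontransitive models, and we have proved equality of the primal and dual values only for the problem in Theorem 7.1(b).
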